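# Learn while Deciding: Minimax Regret for Pricing in Data Marketplaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller in a data marketplace prices many related datasets, each from a limited number of bids. For the Maximum Auction-to-Posted Price (MAPP) mechanism, Gao et al. (2025) give a regret bound of $O_p(n^{-1}(\log n)^2)$ for a dataset with $n$ bids, after an exploration stage with about $n^{5/2}$ bids. We determine the minimax regret of this problem up to constants, under a curvature condition on revenue that we show cannot be dropped. With $T$ rounds of $n$ bids, it is $n^{-1}+(nT)^{-2/3}$ when the log-densities of valuations have finite rank, and $n^{-1}\log n+(nT)^{-2/3}$ when their spectrum decays geometrically. Both are cases of one formula, which also covers fast polynomial decay. A single truthful mechanism attains these rates without an exploration stage or knowledge of the spectrum. Its average regret guarantee does not require the valuation distributions to be independent or identically distributed.

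## 1 Introduction

Data products are often released in series, and demand for one release is informative about demand for the next. A seller who ignores this and prices each dataset from its own $n$ bids has worst-case regret of order $n^{-2/3}$, even for Lipschitz densities and strongly concave revenue (Xie et al., 2023). How much can earlier sales reduce this loss, and how many earlier bids does it take?

Gao et al. (2025) studied this problem through the MAPP mechanism, which learns demand in an auction and then posts a price. They estimate a shared family of densities by repeated density estimation (RDE; Qiu et al., 2022). Their Theorem 2 bounds the regret by $O_p(n^{-1}(\log n)^2)$ after about $n$ exploration rounds of $n^{3/2}$ bids each. Their Theorem 3 bounds the average regret over $T$ rounds for one schedule of market sizes. To our knowledge, these are the best existing guarantees for this model.

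This paper introduces Ridge–MAPP, which keeps the selling format of MAPP and replaces its estimator. If $\lambda_k$ bounds the second moment of the $k$th coefficient of the log-density in an unknown basis, the expected regret of Ridge–MAPP is at most a constant times

$$
\omega_n^2+(nT)^{-2/3},\qquad\text{where}\quad \omega_n^2=\min_{K\ge1}\Big\{\frac Kn+\Big(\sum_{k>K}\sqrt{\lambda_k}\Big)^2\Big\}. \tag{1}
$$

We prove a matching lower bound. The first term is the cost of locating the current density within the shared family, and the second is the cost of learning the family.

The result improves the earlier guarantees in three ways.

- **Rate.** The factor $(\log n)^2$ becomes $\log n$ for geometric spectra and disappears for finite rank. Both orders are optimal.
- **History.** The number of bids needed falls from $n^{5/2}$ to $(n/\log n)^{3/2}$ and $n^{3/2}$, respectively. These orders are also optimal, and no round has to be larger than the current one.
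- **Scope.** We need no eigengaps and no monotonicity of densities or eigenfunctions. The average regret bound holds even for a deterministic sequence of densities chosen by an adversary.

Two ideas drive the analysis. First, regret can be controlled by pointwise moments of the density error, so uniform error bounds are unnecessary. Second, the fine detail of a log-density can be predicted from its coarse shape by regression across rounds, without estimating eigenfunctions.

Section 2 sets up the model, Section 3 describes the mechanism, and Section 4 states the regret bounds. Section 5 discusses related work and Section 6 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 Model Setup

In each round $t=1,\dots,T$, a new dataset is offered to at least $n\ge6$ bidders, who then leave the market. Given densities $f_1,\dots,f_T$ on $[1,H]$, all valuations are independent, and those of round $t$ have density $f_t$. The densities themselves may have any joint law. Write $g_t=\log f_t$.

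The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_q$ refer to the uniform probability measure on $[1,H]$. For a Lipschitz function $u$, let $\operatorname{Lip}(u)=(H-1)\|u'\|_\infty$. Fix $L>0$, $A\ge1$, $b\ge1$, and a nonincreasing sequence with $0\le\lambda_k\le Ak^{-8(b+1)}$.

**Assumption 1 (Shared family).** *There are a nonrandom function $\mu$ and a nonrandom orthonormal system $1,\varphi_1,\varphi_2,\dots$, finite or infinite, such that for all $t$,*

$$
g_t=\mu+\xi_{t0}+\sum_{k\ge1}\xi_{tk}\varphi_k,\qquad \operatorname{Lip}(g_t)\le L,\qquad \operatorname{Lip}(\mu)\le L,
$$

*and for all $k\ge1$,*

$$
\mathbb E\xi_{tk}^2\le\lambda_k,\qquad \|\varphi_k\|_\infty\le A,\qquad \operatorname{Lip}(\varphi_k)\le Ak^b .
$$

The seller knows only $H$, $n$ and $T$.

For i.i.d. densities, one may take $(\lambda_k,\varphi_k)$ from the functional principal component analysis (FPCA) of the centered log-density. Gao et al. require the eigenvalues beyond the first $O(\log\tau)$ to sum to $O(1/\tau)$ as $\tau\to\infty$, which forces at least geometric decay. A uniform bound on the derivatives of the retained eigenfunctions implies both of our conditions on $\varphi_k$. Assumption 1 therefore covers their families when their regularity bounds are read as uniform. It also allows polynomial decay, repeated eigenvalues, correlated coefficients and oscillating basis functions.

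### 2.2 Incentive Measures

We use the criteria of Gao et al. Bidder $i$, with valuation $v_i$, buys at her auction price $p_i$ if her bid is at least $p_i$. Otherwise she may buy at the subsequent posted price $p$. A mechanism is *individually rational* (IR) if a truthful bidder's auction utility is at least $(v_i-p)_+$. It is *incentive compatible* (IC) if truthful bidding maximizes her utility over both phases, whatever the other bids.

### 2.3 Regret Measure

Let $S_t(p)=\int_p^Hf_t$ and $REV_t(p)=pS_t(p)$. If $p^{(t)}$ is the posted price in round $t$, the instantaneous and average regrets are given by

$$
r_t(p)=\max_x REV_t(x)-REV_t(p),\qquad \bar R_T=\frac1T\sum_{t=1}^Tr_t(p^{(t)}).
$$

**Assumption 2 (Curvature).** *For a constant $\gamma>0$, each $REV_t$ has a maximizer $p_t^*\in(1,H)$ with $r_t(p)\ge\gamma(p-p_t^*)^2$ for all $p\in[1,H]$.*

Revenue may still have several local maxima. Gao et al. assume an interior optimum, but do not list the growth inequality in their theorems. Proposition 3 shows that their bound, like ours, needs a condition of this kind.

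## 3 Mechanism Design for Data Marketplaces

### 3.1 Ridge–MAPP Mechanism

*Phase I: Learn via Auction.* In each round, split the bidders at random into two groups whose sizes differ by at most one. Run the pricing rule of Section 3.3 twice, once on the current and past bids of the first groups and once on those of the second groups. Offer each group the price computed from the other.

*Phase II: Decide via Posted-Price.* Post the larger of the two prices.

### 3.2 Incentive Guarantees

**Proposition 1.** *Ridge–MAPP is IR and IC.*

This property is inherited from MAPP and rests on the bid-independence principle of Goldberg et al. (2006). From now on we identify bids with valuations.

### 3.3 Online Pricing Rule

We describe the rule for $T\le n$. A longer horizon is cut into consecutive blocks with lengths in $[n/3,n]$. The rule then restarts in each block, with $T$ replaced by the block length.

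For $x\ge1$, let $[x]$ be the largest power of two not exceeding $x$. Set

$$
B=[\sqrt n],\qquad M_*=(nT)^{1/3},\qquad M_0=[(nT)^{1/10}],\qquad M_1=\min\{[M_*],B\}.
$$

For a power of two $M$, divide $[1,H]$ into $M$ equal *$M$-cells*. Let $P_M$ replace a function by its averages over these cells, and let $\Delta_M=P_M-P_{M/2}$. Values at cell endpoints play no role.

**Summaries.** From its group in round $t$, the rule takes three disjoint batches of $m=\lfloor n/6\rfloor$ bids.

The first batch gives the fraction $\hat S_t(p)$ of bids that are at least $p$, and a pilot price maximizing $p\hat S_t(p)$. Let $W_t$ be the closed interval formed by the $M_0$-cell of the pilot price and its adjacent cells.

The second batch gives a log-histogram $Y_t$. On a $B$-cell $I$ containing $n_I$ of these bids,

$$
Y_t=\log\frac{n_I+1/2}{m|I|}.
$$

The third batch gives another log-histogram $Y_t'$ in the same way.

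**Regressions.** Given resolutions $d\le M$, use the features $X_s=(1,P_dY_s)$. They lie in a Euclidean space of dimension $d+1$, with the $L_2$ inner product on the second component. For a set of rounds $\mathcal S\ni t$ and responses $y=(y_s)$, define the fit $\Gamma_ty=\langle\hat\theta_t,X_t\rangle$, where

$$
\hat\theta_t=\arg\min_\theta\Big\{\rho\|\theta\|^2+\sum_{s\in\mathcal S,\ s\le t}(y_s-\langle\theta,X_s\rangle)^2\Big\},\qquad \rho=\frac{(M/d)^3}{n}. \tag{2}
$$

For $x\in W_t$, let $\hat g_t(x)$ be the sum of the following fits.

1. One *local* fit, with $M=d=M_0$, $\mathcal S=\{s:x\in W_s\}$ and $y_s=P_{M_0}Y_s'(x)$.
2. For each $M=2M_0,4M_0,\dots,M_1$, a *pooled* fit, with $d=\min\{M_0,[\sqrt{M_*/M}]\}$, $\mathcal S=\{1,\dots,T\}$ and $y_s=\Delta_MY_s'(x)$.

**Price.** Put $\hat f_t=\min\{e^{\hat g_t},2\}$ and return

$$
\hat p_t\in\arg\max_{p\in W_t}\int_{\min W_t}^p\{\hat S_t(x)-x\hat f_t(x)\}\,dx .
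$$

Ties are always resolved toward the smaller price.

The local fit addresses a difficulty specific to pricing: the point where accuracy matters depends on the density being estimated. A fit that is accurate at $x$ on average over rounds could fail in exactly those rounds whose optimal price is near $x$. We therefore train the coarse fit on those rounds alone. The finer details are small enough to be learned from all rounds together.

## 4 Regret Analysis

Throughout, $c$ and $C$ denote positive constants depending only on $H,L,A,b,\gamma$. In statements about a particular spectrum or family, they may also depend on it.

### 4.1 Instantaneous Regret

We begin with a pointwise form of the regret–density connection of Gao et al.

**Proposition 2 (Pointwise error controls regret).** *Fix a density satisfying Assumption 2 and a closed interval $W\subseteq[1,H]$ containing $p^*$. Let $\hat\psi$ be a bounded random function with $\mathbb E|\hat\psi(x)-REV'(x)|^4\le\tau^4$ for almost every $x\in W$. If $\hat p$ maximizes $\int_{\min W}^p\hat\psi$ over $W$, then $\mathbb E\,r(\hat p)\le6\tau^2/\gamma$.*

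Our first main result concerns a dataset sold after $T-1$ earlier rounds.

**Theorem 1 (Instantaneous regret bound).** *Under Assumptions 1 and 2, suppose that $f_1,\dots,f_T$ are i.i.d. or, more generally, exchangeable. For all $n\ge6$ and $T\ge1$, Ridge–MAPP satisfies*

$$
\mathbb E\,r_T(p^{(T)})\le C\{\omega_n^2+(nT)^{-2/3}\}.
$$

Evaluating (1) gives the following rates. The last column is $\omega_n^{-3}$, the total number of bids at which the first term starts to dominate.

| Spectrum | Regret | Total bids needed |
|---|---|---|
| Fixed finite rank | $n^{-1}+(nT)^{-2/3}$ | $n^{3/2}$ |
| $\lambda_k\asymp e^{-ak}$, $a>0$ | $n^{-1}\log n+(nT)^{-2/3}$ | $(n/\log n)^{3/2}$ |
| $\lambda_k\asymp k^{-\alpha}$, $\alpha\ge8(b+1)$ | $n^{-(\alpha-2)/(\alpha-1)}+(nT)^{-2/3}$ | $n^{3(\alpha-2)/(2\alpha-2)}$ |

In the first two rows, Theorem 2 of Gao et al. gives $n^{-1}(\log n)^2$ from about $n^{5/2}$ bids. The third row lies outside their conditions. Their bound is stated with probability $1-1/n$, which implies the same order in expectation. Our comparison is in expectation, and hence in $O_p$. We do not claim the improved rates at confidence $1-1/n$.

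### 4.2 Average Regret

**Theorem 2 (Average regret bound).** *Under Assumptions 1 and 2, for any joint law of $f_1,\dots,f_T$ and all $n\ge6$ and $T\ge1$, Ridge–MAPP satisfies*

$$
\mathbb E\bar R_T\le C\{\omega_n^2+(nT)^{-2/3}\}.
$$

Theorem 3 of Gao et al. uses i.i.d. densities, $\sqrt T$ large exploration rounds, and $n\asymp T^{1/2}(\log T)^{-2}$ bids in each later round. Its rate, $T^{-1/2}(\log T)^2$, is thus of order $1/n$. For finite rank, Theorem 2 gives order $1/n$ for every $n\le T^2$, without large rounds or independence. The next result shows that this order cannot be lowered.

### 4.3 Lower Bounds

**Theorem 3 (Minimax lower bound).** *For each $H>1$ there are $L_0,\gamma_0>0$ such that the following holds whenever $L\ge L_0$, $\gamma\le\gamma_0$, $A\ge9$ and $\lambda_1\ge1/n$. Fix any allocation of $N$ bids among the rounds, and a nonempty set $\mathcal T$ of rounds with at most $n$ bids each. For any randomized rule that computes prices from all $N$ valuations, there are i.i.d. densities satisfying Assumptions 1 and 2 with*

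$$
\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\mathbb E\,r_t(p^{(t)})\ge c\{\omega_n^2+N^{-2/3}\}.
$$

*If $\lambda_k\asymp e^{-ak}$ and $n$ is large, the lower bound $cn^{-1}\log n$ holds for a family whose FPCA eigenfunctions are the $\varphi_k$ and whose eigenvalues are a constant multiple of the $\lambda_k$.*

Taking $N=nT$ shows that Theorems 1 and 2 are optimal up to constants. The last column of the table is necessary however the earlier bids are allocated. For a geometric spectrum and the schedule of Gao et al., the minimax expected average regret is of order $T^{-1/2}(\log T)^3$. Their average rate therefore does not extend, uniformly and in expectation, to that case.

Finally, we show that curvature cannot be omitted.

**Proposition 3 (Failure without curvature).** *For some $H$, there is a fixed rank-one family of i.i.d. densities that satisfies Assumption 1, has interior optimal prices, and forces every rule to incur expected regret at least $cn^{-3/4}$ in a round with $n$ bids. This holds even if the seller knows the law of the densities. The eigenfunction is linear, and the densities are continuously differentiable, with derivatives uniformly bounded and bounded away from zero.*

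This family meets the conditions on the density family in Assumptions 1 and 2 of Gao et al.

## 5 Related Work

**Mechanism Design.** Setting a buyer's price from the bids of others goes back to Segal (2003) and Goldberg et al. (2006). Xie et al. (2023) establish the minimax rate $n^{-2/3}$ for a single market. The term $N^{-2/3}$ in Theorem 3 is an adaptation of their two-point bound. Hanneke et al. (2026) study learning curves for one fixed valuation distribution.

**Data Marketplace.** The model and the two-phase format are due to Gao et al. (2025), and the log-density expansion follows Qiu et al. (2022). RDE begins by estimating eigenfunctions, a problem whose minimax theory for functional data is developed by Yan and Yao (2026). Our rule avoids that step. Sundar et al. (2026) also learn prices from historical markets, but their predictions are formed before the current bids are seen. The quantity $\omega_n$ is, up to constants, a modulus of continuity for point evaluation in the sense of Donoho and Liu (1991).

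**Online Learning.** Regression across units is a familiar device for panel data (Chen, 2023; Agarwal et al., 2023). Lemma 2 below collects standard facts: the log-determinant bound for online ridge regression (Vovk, 2001; Azoury and Warmuth, 2001) and the be-the-leader inequality (Kalai and Vempala, 2005). Our contribution is the combination of price-localized and multiresolution regressions, together with the sharp regret characterization it yields.

## 6 Conclusion

The minimax regret for pricing a sequence of related datasets is $\omega_n^2+(nT)^{-2/3}$ up to constants. Ridge–MAPP attains it with two prices per round and without knowing the spectrum.

Several questions remain. We have not optimized the decay exponent $8(b+1)$, and we do not know the minimax rate for slowly decaying spectra. It is also open whether the same total number of bids suffices when earlier rounds are much smaller than the current one. Finally, buyers who return in later rounds would require a dynamic notion of incentive compatibility.

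## Appendix

### A. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The price $p_i$ does not depend on bidder $i$'s bid, and $p\ge p_i$ for all bids. Her utility is therefore at most $(v_i-p_i)_+$. Truthful bidding attains this value, which is at least $(v_i-p)_+$. ∎

*Proof of Proposition 2.* Put $h=\hat\psi-REV'$. Since $\int_{p^*}^{\hat p}\hat\psi\ge0$,

$$
r(\hat p)\le\int_{p^*}^{\hat p}h\le\int_W\big(|h(x)|-\gamma|x-p^*|\big)_+dx+\frac\gamma2(\hat p-p^*)^2 .
$$

The last term is at most $r(\hat p)/2$. Also, $\mathbb E(|h(x)|-z)_+\le\min\{\tau,\tau^4/z^3\}$ for $z>0$. Hence

$$
\mathbb E\,r(\hat p)\le\frac4\gamma\int_0^\infty\min\{\tau,\tau^4/z^3\}\,dz=\frac{6\tau^2}\gamma. \qquad∎
$$

### B. Auxiliary Lemmas

In Appendices B and C we assume that $n$ exceeds a sufficiently large constant. This loses nothing, because regret is at most $H$ and $\omega_n^2\ge1/n$. By changing $\xi_{t0}$, we may center $\mu$, so that $\|\mu\|_\infty\le L$. We use the elementary bounds

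$$
\|u-P_Mu\|_\infty\le\frac{\operatorname{Lip}(u)}{2M},\qquad \|\Delta_Mu\|_\infty\le\frac{\operatorname{Lip}(u)}M. \tag{3}
$$

The first lemma uses the classical half-count correction for the bias of a logarithm (see Anscombe, 1956).

**Lemma 1.** *Let $Y$ be the log-histogram of $m$ draws from a fixed density $f=e^g$ with $\operatorname{Lip}(g)\le L$. If $w$ is nonrandom and constant on $B$-cells, then*

$$
|\mathbb E\langle w,Y-g\rangle|\le C\|w\|_1n^{-3/4},\qquad \mathbb E\langle w,Y-g\rangle^4\le C\|w\|_2^4n^{-2}.
$$

*Proof.* For a $B$-cell $I$, put $\pi_I=\int_If$, $\nu=m\pi_I$ and $U=(n_I+1/2-\nu)/\nu$. Then $e^{-L}\le B\pi_I\le e^L$, so $\nu\asymp\sqrt n$. On $I$,

$$
Y-P_Bg=\log P_B(e^{g-P_Bg})+\log(1+U).
$$

The first term is $O(B^{-2})=O(1/n)$, because $g-P_Bg$ has cell mean zero and is $O(1/B)$.

Binomial moment bounds give $\mathbb E|U|^j\le C\nu^{-j/2}$ for $j\le8$. The event $U<-1/2$ has probability at most $e^{-\nu/8}$, and on it $|U|\le1$ and $|\log(1+U)|\le\log(2\nu)$. Taylor expansion on the complement of this event yields

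$$
\mathbb E\log(1+U)=\mathbb EU-\tfrac12\mathbb EU^2+O(\nu^{-3/2})=\frac1{2\nu}-\frac{1-\pi_I}{2\nu}+O(\nu^{-3/2})=O(n^{-3/4}).
$$

Since $\langle w,g\rangle=\langle w,P_Bg\rangle$, the first claim follows.

The same expansion shows that $Y-P_Bg$ equals $(n_I-\nu)/\nu$ plus a remainder with fourth moment at most $C\nu^{-4}\le Cn^{-2}$. By Minkowski's inequality, the inner product of $w$ with the remainder has fourth moment at most $C\|w\|_1^4n^{-2}$.

The linear part of $\langle w,Y-g\rangle$ is the centered sample mean of the function equal to $w/(B\pi_I)$ on each $I$. Its fourth moment is at most $C(\|w\|_2^4n^{-2}+\|w\|_4^4n^{-3})$. Finally, $\|w\|_4^4\le B\|w\|_2^4$. ∎

We also consider the *hindsight* version of (2), which omits the restriction $s\le t$. In either version, let $\Sigma_t=\rho\,\mathrm{Id}+\sum_sX_s\otimes X_s$, with the sum over the rounds used in the fit. Then $\Gamma_ty=\sum_s\Gamma_{ts}y_s$ over those rounds, where $\Gamma_{ts}=\langle X_t,\Sigma_t^{-1}X_s\rangle$. Put $\ell_t=\Gamma_{tt}$ and $\tilde\Gamma_ty=\Gamma_ty-y_t$.

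**Lemma 2.** *In both versions, the following hold deterministically.*

- *(a) $\sum_s\Gamma_{ts}^2\le\ell_t$.*
- *(b) If $y_s=\langle\theta,X_s\rangle$ for all $s$, then $(\tilde\Gamma_ty)^2\le\rho\ell_t\|\theta\|^2$.*
- *(c) For every $y$, $\sum_{t\in\mathcal S}(\tilde\Gamma_ty)^2\le\sum_{t\in\mathcal S}y_t^2$.*
- *(d) $\sum_{t\in\mathcal S}\ell_t\le(d+1)\log(1+\rho^{-1}\sum_{s\le T}\|X_s\|^2)$.*

*Proof.* The sum in (a) equals $\langle X_t,\Sigma_t^{-1}(\Sigma_t-\rho\,\mathrm{Id})\Sigma_t^{-1}X_t\rangle\le\ell_t$. In (b), $\tilde\Gamma_ty=-\rho\langle X_t,\Sigma_t^{-1}\theta\rangle$, and Cauchy–Schwarz applies.

For (c) in the online version, adding round $t$ raises the minimum in (2) by at least $(\tilde\Gamma_ty)^2$. In the hindsight version, these squares are terms of the minimized objective. In both cases the final minimum is at most the value at $\theta=0$.

For (d), let $s_1,\dots,s_{d+1}$ be the eigenvalues of $\sum_{t\in\mathcal S}X_t\otimes X_t$. Online, adding round $t$ raises the log-determinant of $\Sigma$ by $-\log(1-\ell_t)\ge\ell_t$. In hindsight, $\sum_t\ell_t=\sum_js_j/(s_j+\rho)$. Both sums are at most $\sum_j\log(1+s_j/\rho)$, and each $s_j$ is at most the trace. ∎

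For $K\ge0$, let $V_K$ be the span of $1$ and those $\varphi_k$ with $k\le K$. By Cauchy–Schwarz, every $u\in V_K$ satisfies

$$
\|u\|_\infty\le A\sqrt{K+1}\,\|u\|_2,\qquad \operatorname{Lip}(u)\le AK^{b+1/2}\|u\|_2. \tag{4}
$$

Write $Z_s=Y_s-g_s$.

**Lemma 3.** *Suppose $AK^{b+1}\le d$, and put $e_s=\sum_{k>K}\xi_{sk}\varphi_k$. Let $\Phi$ be a nonrandom linear functional with $|\Phi u|\le\kappa\|u\|_2$ on $V_K$. There are nonrandom $w\in P_dV_K$ and $\theta$, with $\|w\|_2\le2\kappa$ and $\|\theta\|\le|\Phi\mu|+C\kappa$, such that for all $s$,*

$$
\Phi g_s=\langle\theta,X_s\rangle-\langle w,Z_s\rangle+\eta_s,\qquad \eta_s=\Phi e_s-\langle w,e_s\rangle .
$$

*Proof.* By (3) and (4), $\|u\|_2\le2\|P_du\|_2$ on $V_K$. Hence $P_du\mapsto\Phi u$ is a well-defined functional on $P_dV_K$ of norm at most $2\kappa$. Let $w$ be its Riesz representer. Then $\Phi u=\langle w,P_du\rangle=\langle w,u\rangle$ on $V_K$. Apply this to $u=g_s-\mu-e_s$, and take $\theta=(\Phi\mu-\langle w,\mu\rangle,w)$. ∎

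### C. Proofs of Theorems 1 and 2

We prove, for $T\le n$ and for both the online and hindsight versions of the pricing rule, that

$$
\frac1T\sum_{t=1}^T\mathbb E\,r_t(\hat p_t)\le C(\omega_n^2+M_*^{-2}). \tag{5}
$$

Let $\mathcal A$ be the $\sigma$-field generated by the densities and all first and second batches. Write $|X|_{\mathcal A}=(\mathbb E[X^4\mid\mathcal A])^{1/4}$. For random functions $h=(h_t)$, define the seminorm

$$
\mathcal E(h)=\Big\{\frac1T\sum_t\mathbb E\sup_{x\in W_t}|h_t(x)|_{\mathcal A}^2\Big\}^{1/2}.
$$

**Step 1: Reduction to estimation.** The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that

$$
\Pr(\|\hat S_t-S_t\|_\infty>z)\le2e^{-2mz^2}.
$$

The pilot price has regret at most $2H\|\hat S_t-S_t\|_\infty$. If $p_t^*\notin W_t$, that regret is at least $\gamma(H-1)^2M_0^{-2}$. Since $M_0\le n^{1/5}$,

$$
\Pr(p_t^*\notin W_t)\le2e^{-cn^{1/5}}\le C/n.
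$$

Now suppose $p_t^*\in W_t$. The first-order condition $p_t^*f_t(p_t^*)=S_t(p_t^*)$ gives $f_t(p_t^*)\le1$. Thus $f_t\le e^{3L/M_0}\le2$ on $W_t$, and $|\hat f_t-f_t|\le2|\hat g_t-g_t|$ there.

Recall that $REV_t'(x)=S_t(x)-xf_t(x)$. Proposition 2, applied conditionally on $\mathcal A$, bounds the left side of (5) by $C\{n^{-1}+\mathcal E(\hat g-g)^2\}$.

The local fit estimates $\Phi g_t=P_{M_0}g_t(x)$, and the pooled fit at level $M$ estimates $\Phi g_t=\Delta_Mg_t(x)$. These targets sum to $P_{M_1}g_t(x)$. If $\mathcal E_M$ is the seminorm of the error at level $M$, then

$$
\mathcal E(\hat g-g)\le\mathcal E_{M_0}+\sum_{M_0<M\le M_1}\mathcal E_M+\frac L{M_1},\qquad \frac1{M_1}\le2(n^{-1/2}+M_*^{-1}). \tag{6}
$$

**Step 2: The error of one fit.** Each $\Phi$ above is the inner product with a step function of $L_1$ norm one and squared $L_2$ norm at most $M$. By Lemma 1, the responses can be written as

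$$
y_s=\Phi g_s+\delta_s+\varepsilon_s .
$$

Here $\delta_s$ is determined by $f_s$ and $|\delta_s|\le Cn^{-3/4}$. Given $\mathcal A$, the $\varepsilon_s$ are independent and centered, with $|\varepsilon_s|_{\mathcal A}^2\le CM/n$.

The weights $\Gamma_{ts}$ are $\mathcal A$-measurable. Expanding the fourth moment and using Lemma 2(a) gives $|\Gamma_t\varepsilon|_{\mathcal A}^2\le C\ell_tM/n$.

In both applications of Lemma 3 below, $\rho\|\theta\|^2\le CM/n$. Lemma 2(b) then gives

$$
|\Gamma_ty-\Phi g_t|_{\mathcal A}^2\le C\Big\{\frac{\ell_tM}n+(\tilde\Gamma_t\langle w,Z\rangle)^2+(\tilde\Gamma_t\eta)^2+(\Gamma_t\delta)^2\Big\}. \tag{7}
$$

Conditionally on the densities, Lemma 1 gives $\mathbb E\|X_s\|^2\le C(1+d/n)\le C$. By Lemma 2(d) and Jensen's inequality,

$$
\mathbb E\Big[\sum_{t\in\mathcal S}\ell_t\ \Big|\ f_1,\dots,f_T\Big]\le D:=(d+1)\log(3+CT/\rho). \tag{8}
$$

**Step 3: The local fit.** Put $\sigma_K=\sum_{k>K}\sqrt{\lambda_k}$. Let $K^*$ attain the minimum in (1), and set

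$$
\bar K=\big\lfloor\tfrac12(M_0/A)^{1/(b+1)}\big\rfloor\ge1,\qquad K=\min\{K^*,\bar K\}.
$$

Because $b\ge1$, we have $\sigma_{\bar K}^2\le C\bar K^{2-8(b+1)}\le CM_0^{-7}\le CM_*^{-2}$. Therefore

$$
K/n+\sigma_K^2\le\omega_n^2+CM_*^{-2}. \tag{9}
$$

For each $M_0$-cell, apply Lemma 3 to $V_{2K}$ with $\kappa=A\sqrt{2K+1}$. Then $\|\theta\|^2\le CK\le CM_0$ and $\rho=1/n$, so (7) applies.

Uniformly over cells, $|\eta_s|\le\bar\eta_s:=\|e_s\|_\infty+2\kappa\|e_s\|_2$. Minkowski's inequality gives $\mathbb E\|e_s\|_\infty^2\le A^2\sigma_K^2$. Monotonicity of $\lambda_k$ gives

$$
K\,\mathbb E\|e_s\|_2^2\le K\sum_{k>2K}\lambda_k\le K\sqrt{\lambda_{2K}}\,\sigma_K\le\sigma_K^2 .
$$

Hence $\mathbb E\bar\eta_s^2\le C\sigma_K^2$.

By Lemma 2(c), the sum of (7) over the set $\mathcal S$ attached to one cell is at most

$$
C\sum_{t\in\mathcal S}\Big\{\frac{\ell_tM_0}n+\langle w,Z_t\rangle^2+\bar\eta_t^2+n^{-3/2}\Big\}.
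$$

The set $\mathcal S$ depends only on the first batches. Given these and the densities, Lemma 1 bounds the mean of $\langle w,Z_t\rangle^2$ by $CK/n$.

There are $M_0$ cells, and each round belongs to at most three of their sets. Also, $D\le CM_0\log(nT)$ in (8). Bounding the supremum over $W_t$ by the sum over its cells, we obtain

$$
\mathcal E_{M_0}^2\le C\Big\{\frac{M_0^3\log(nT)}{nT}+\frac Kn+\sigma_K^2\Big\}\le C(\omega_n^2+M_*^{-2}). \tag{10}
$$

The last inequality uses (9) and $M_0^3/(nT)\le(nT)^{-7/10}$.

**Step 4: The pooled fits.** Fix $M$ with $M_0<M\le M_1$, and put $q=M_*/M\ge1$. Since $d\le\sqrt q$ and $T/\rho=(dq)^3$, we have $D\le Cd\log(2q)$. The weights $\Gamma_{ts}$ now do not depend on $x$.

By (3) and (4), Lemma 3 applies with

$$
K=\lfloor(d/A)^{1/(b+1)}\rfloor\ge0,\qquad \kappa=AK^{b+1/2}/M .
$$

Then $\|\theta\|\le Cd/M$, so $\rho\|\theta\|^2\le CM/n$ and (7) applies. Moreover, $(K+1)\kappa^2\le2d^2/M^2$.

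Let $(\chi_j)$ be an orthonormal basis of $P_dV_K$, which has dimension at most $K+1$. For every $x$,

$$
(\tilde\Gamma_t\langle w,Z\rangle)^2\le4\kappa^2\sum_j(\tilde\Gamma_t\langle\chi_j,Z\rangle)^2 .
$$

By Lemmas 2(c) and 1, the expected average of the right side over $t$ is at most $Cd^2/(nM^2)$.

Next, for every $x$, we have $|\eta_s|\le\bar\eta_s:=\operatorname{Lip}(e_s)/M+2\kappa\|e_s\|_2$. The decay of $\lambda_k$ gives

$$
M(\mathbb E\bar\eta_s^2)^{1/2}\le A\sum_{k>K}k^b\sqrt{\lambda_k}+2AK^{b+1/2}\Big(\sum_{k>K}\lambda_k\Big)^{1/2}\le C(K+1)^{-3(b+1)}\le Cd^{-3}.
$$

By Lemma 2(a) and Cauchy–Schwarz,

$$
(\tilde\Gamma_t\eta)^2\le2\bar\eta_t^2+2\ell_t\sum_{s\le T}\bar\eta_s^2,\qquad (\Gamma_t\delta)^2\le C\ell_tTn^{-3/2}.
$$

The $\bar\eta_s$ are determined by the densities. We may therefore condition on the densities and use (8), which gives

$$
\mathcal E_M^2\le C\Big\{\frac{DM}{nT}+\frac{d^2}{nM^2}+\frac D{d^6M^2}+\frac D{n^{3/2}}\Big\}.
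$$

We bound the four terms in turn.

- The first is at most $Cq^{-1/2}\log(2q)M_*^{-2}$.
- The second is at most $(M_0/M)^2/n$.
- If $d<M_0$, then $d\ge\sqrt q/2$, and the third obeys the same bound as the first. If $d=M_0$, the third is at most $C(M_0/M)^2M_0^{-7}\log(nT)\le C(M_0/M)^2M_*^{-2}$.
- The fourth is at most $Cn^{-5/4}$, since $d\le n^{1/5}$.

Both $q$ and $M/M_0$ run through geometric sequences bounded below by one, and there are at most $\log_2n$ levels. Taking square roots and summing gives

$$
\sum_{M_0<M\le M_1}\mathcal E_M\le C(n^{-1/2}+M_*^{-1}).
$$

Together with Step 1, (6) and (10), this proves (5).

**Step 5: Conclusion.** The posted price is one of the two auction prices, so its regret is at most the sum of their regrets. For $T\le n$, the online version of (5) thus proves Theorem 2.

The hindsight rule treats rounds symmetrically. Under exchangeability, its expected regret is the same in every round, and so is bounded by the right side of (5). In round $T$ it coincides with the online rule. This proves Theorem 1 for $T\le n$.

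For $T>n$, apply these results to every block and to the last block, respectively. Each block length $T'$ satisfies $(nT')^{-2/3}\le C/n\le C\omega_n^2$. ∎

### D. Proof of Theorem 3

We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). If two laws have Kullback–Leibler divergence at most $1/2$, their total variation distance is at most $1/2$. Every test between them then has average error probability at least $1/4$.

**Step 1: A two-point bound.** Let $f_0(x)=jx^{j-1}/(H^j-1)$, with the integer $j\ge1$ chosen so that $f_0(1)<e^{-2}$. Call $u$ *admissible* if $\|u\|_\infty\le1$ and $\|u'\|_\infty\le1/H$. Put $f_u=f_0e^u/Q_u$, where $Q_u$ is the normalizing constant.

For admissible $u$, we have $\operatorname{Lip}(\log f_u)\le L_0:=j(H-1)$. Almost everywhere,

$$
-C\le REV_u''(x)=-f_u(x)\{j+1+xu'(x)\}\le-e^{-2}f_0(1)=:-2\gamma_0 .
$$

Also $REV_u'(1)=1-f_u(1)>0$ and $REV_u(H)=0$. Hence $f_u$ satisfies Assumption 2.

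Let $p_0$ be the optimal price for $f_0$. Suppose that an admissible $u$ is maximal at $p_0$, and put

$$
J(u)=\int_{p_0}^H\{u(p_0)-u(x)\}\,dx .
$$

The first-order condition for $f_0$ gives

$$
Q_{\pm u}\,REV_{\pm u}'(p_0)=\int_{p_0}^Hf_0(x)\{e^{\pm u(x)}-e^{\pm u(p_0)}\}\,dx .
$$

This is at most $-cJ(u)$ for $u$ and at least $cJ(u)$ for $-u$. By the bounds on the second derivative, the two optimal prices lie on opposite sides of $p_0$, each at distance at least $cJ(u)$. A price on the wrong side of $p_0$ loses at least $cJ(u)^2$.

The densities are bounded below and $\|f_u-f_{-u}\|_2\le C\|u\|_2$. Their Kullback–Leibler divergence is therefore at most $C\|u\|_2^2$. Consequently, if at most $m'$ observations depend on the sign,

$$
m'\|u\|_2^2\le c_0\quad\Longrightarrow\quad\text{the expected regret, averaged over the sign, is at least }cJ(u)^2. \tag{11}
$$

Here $c_0>0$ is a constant. Below, $\epsilon\in(0,1)$ is a sufficiently small constant.

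**Step 2: The term $N^{-2/3}$.** Take $u(x)=\epsilon(h-|x-p_0|)_+$ with $h=\frac12\min\{p_0-1,H-p_0\}N^{-1/3}$. Consider the market in which every density is $f_u$ and the market in which every density is $f_{-u}$. Both satisfy Assumption 1 with all coefficients zero.

We have $N\|u\|_2^2\le C\epsilon^2$ and $J(u)\ge c\epsilon N^{-1/3}$. By (11), in one of the two markets the mean regret over $\mathcal T$ is at least $cN^{-2/3}$.

**Step 3: The term $\omega_n^2$.** Take

$$
\varphi_k(x)=\sqrt2\cos\frac{2\pi k(x-p_0)}{H-1}.
$$

These functions meet the conditions of Assumption 1 and are maximal at $p_0$. Moreover, $J(\varphi_k)=\sqrt2(H-p_0)(1-y^{-1}\sin y)$ with $y=2\pi k(H-p_0)/(H-1)$. Thus $J(\varphi_k)\ge c$ for all $k\ge1$.

Since $\lambda_1\ge1/n$, there is $\zeta\in(0,n^{-1/2}]$ such that $z_k=\min\{\sqrt{\lambda_k},\zeta\}$ satisfies $\sum_kz_k^2=1/n$. Let $K\ge1$ be the number of indices with $\sqrt{\lambda_k}\ge\zeta$. Then $K\zeta^2\le1/n$, so

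$$
\sum_kz_k\ge\frac1{n\zeta}\ge\sqrt{\frac Kn},\qquad \sum_kz_k\ge\sum_{k>K}\sqrt{\lambda_k}.
$$

Hence $(\sum_kz_k)^2\ge\omega_n^2/2$.

The function $u=\epsilon\sum_kz_k\varphi_k$ is admissible, because $\sum_kk\sqrt{\lambda_k}\le C$. It satisfies $n\|u\|_2^2=\epsilon^2$ and $J(u)\ge c\epsilon\omega_n$.

Let each round independently have density $f_u$ or $f_{-u}$ with equal probability. Assumption 1 holds, and other rounds carry no information about the current sign. By (11), every round in $\mathcal T$ has expected regret at least $c\omega_n^2$. Taking the worse of the markets from Steps 2 and 3 proves the first assertion.

**Step 4: Exact eigenvalues.** Suppose $\lambda_k\asymp e^{-ak}$. Put $K=\lfloor(\log n)/(2a)\rfloor$, and redefine $z_k=(nK)^{-1/2}\mathbf 1\{k\le K\}$. The vector $\beta$ with entries $z_k/\sqrt{\lambda_k}$ has $\sum_k\beta_k\le CKn^{-1/4}\le1$ for large $n$. Thus

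$$
G:=(\mathrm{Id}-\beta\beta^\top)^{1/2}=\mathrm{Id}-c_\beta\beta\beta^\top\quad\text{for some }c_\beta\in[0,1].
$$

Let $\varsigma$ be a sequence of independent uniform signs. Draw the coefficients independently across rounds as follows. With probability $1/2$, take $\xi=\pm\epsilon z$ with a uniform sign. Otherwise take $\xi_k=\epsilon\sqrt{\lambda_k}(G\varsigma)_k$.

In all cases $|\xi_k|\le2\epsilon\sqrt{\lambda_k}$, so $\sum_k\xi_k\varphi_k$ is admissible. The coefficients are centered, with covariance

$$
\frac{\epsilon^2}2\{zz^\top+\operatorname{diag}(\lambda_k)-zz^\top\}=\frac{\epsilon^2}2\operatorname{diag}(\lambda_k).
$$

The FPCA eigenpairs are therefore $(\epsilon^2\lambda_k/2,\varphi_k)$. Applying (11) conditionally on the first case gives expected regret at least $c(\sum_kz_k)^2=cK/n$. ∎

### E. Proof of Proposition 3

Let $f_0$ now be the density proportional to

$$
\phi(x)=\begin{cases}(3-x)/4,&1\le x\le2,\\ x^{-2},&2\le x\le3,\\ 1/(6x)+3/(2x^3),&3\le x\le H,\end{cases}
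$$

where $H>3$ is chosen so that $\int_3^H\phi=1/3$. The function $\phi$ is positive and continuously differentiable, with $\phi'<0$.

The derivative $REV_0'(p)$ is a positive multiple of $\int_p^H\phi-p\phi(p)$. This expression equals $3(2-p)^2/8$ on $[1,2]$ and vanishes on $[2,3]$. It is nonpositive on $[3,H]$, where $\phi(x)\ge x^{-2}$.

Let $f_\vartheta(x)\propto f_0(x)e^{\vartheta x}$, where $\vartheta$ has density proportional to $|\vartheta|^{-1/2}$ on $[-\vartheta_0,\vartheta_0]$. The centered log-densities have rank one, with a linear eigenfunction. For small $\vartheta_0$, the derivatives $f_\vartheta'$ are uniformly negative and $REV_\vartheta'(1)>0$. Thus all the stated regularity properties hold.

Up to a factor bounded above and below by positive constants, $REV_\vartheta'(p)$ equals

$$
REV_0'(p)+\int_p^Hf_0(x)\{e^{\vartheta(x-p)}-1\}\,dx .
$$

If $\vartheta>0$, this is nonnegative on $[1,3]$ and at least $c\vartheta$ on $[2,3]$. Every price $p\le5/2$ then loses at least $c\vartheta$. If $\vartheta<0$, it is nonpositive on $[2,H]$ and at most $-c|\vartheta|$ on $[2,3]$. Every price $p>5/2$ then loses at least $c|\vartheta|$.

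For a small constant $c_1\le\vartheta_0$ and $|\vartheta|\le c_1n^{-1/2}$, the laws of $n$ bids under $\vartheta$ and $-\vartheta$ have Kullback–Leibler divergence at most $1/2$. Other rounds are independent of the current $\vartheta$. Conditioning on $|\vartheta|$ and applying the two-point method gives

$$
\mathbb E\,r\ge c\int_0^{c_1n^{-1/2}}\vartheta\cdot\vartheta^{-1/2}\,d\vartheta\ge cn^{-3/4}. \qquad∎
$$
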